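# HYBRID METROPOLIS-HASTINGS CHAINS NEAR THE CONDUCTANCE BOUND FOR LOG-LIPSCHITZ TARGETS ON $\mathbb S_n$ AND $\{0,1,\ldots,h\}^n$

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be a positive distribution on $\mathbb S_n$ or on $\{0,1,\ldots,h\}^n$ which changes by at most a fixed factor under one move (a transposition, or a change of one coordinate; $h$ is fixed). Let $\Phi$ be the conductance of its Metropolis chain. We prove that there are two Metropolis-Hastings matrices, using only these moves and no auxiliary variable, whose alternation mixes in $n^{O(1)}/\Phi$ steps. Up to the polynomial factor, no sequence of $\pi$-preserving matrices with these moves is faster. For some such targets, with $\Phi$ exponentially small, every homogeneous Metropolis-Hastings chain with these moves needs $\Phi^{-2}/n^{O(1)}$ steps. With the $G$ method we also reach $\pi$ exactly in $n^{O(1)}/\Phi_*$ steps, where $\Phi_*$ is the least conductance after conditioning on an initial segment of coordinates. These are existence results: we do not show that the matrices can be evaluated efficiently.

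*AMS 2020 Subject Classification:* 60J10, 60J22, 65C05, 68Q25.

*Key words:* hybrid Metropolis-Hastings chain, conductance, Cheeger inequality, $G$ method, convergence rate, finite convergence time.

## 1. PRODUCTS OF REVERSIBLE MATRICES

Păun ends [14] with the opinion that fast algorithms of Metropolis-Hastings type require more than homogeneous chains. On his two state spaces, and for targets with bounded ratios between neighbouring states, we determine the best speed of such algorithms up to polynomial factors in $n$. The main results are Theorems 2.6, 3.2, and 4.1. This section contains the tools.

Set $\langle m\rangle=\{1,\ldots,m\}$. The state space $S$, with $|S|\ge2$, is one of two $D$-regular graphs:

1) $\{0,1,\ldots,h\}^n$, where neighbours differ in one coordinate and $D=nh$;

2) $\mathbb S_n$, where neighbours differ by a transposition and $D=\binom n2$ (here we put $h=1$).

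Fix $g\ge1$. Unless otherwise stated, $\pi$ is a positive distribution on $S$ such that
$$\pi_x\le g\,\pi_y\quad\text{for all neighbours }x,y.\tag{1}$$
The letters $c,C$ denote positive constants which depend only on $g,h$ and may change from line to line. "Large $n$" means $n\ge n_0(g,h)$.

*Definition* 1.1. A stochastic matrix $P$ on $S$ is *local* if $P_{xy}=0$ whenever $x,y$ are distinct and not neighbours. It is a *Metropolis-Hastings (MH) matrix* if, moreover, $\pi_xP_{xy}=\pi_yP_{yx}$ for all $x,y$.

These are exactly the matrices which the Metropolis-Hastings rule produces from local proposals (take $P$ itself as the proposal). Giving an MH matrix amounts to giving nonnegative edge *weights* $\pi_xP_{xy}$ whose sum at each $x$ is at most $\pi_x$. A chain driven by a sequence of MH matrices is called *hybrid*. We use this word in the broad sense of [15], without conditions (C2)–(C3) of [14].

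*Definition* 1.2. Let $\partial U$ be the set of edges leaving $U$. The *conductance* of the Metropolis chain is
$$\Phi=\min_{\emptyset\ne U\subsetneq S}\frac{D^{-1}\sum_{xy\in\partial U}\min(\pi_x,\pi_y)}{\min(\pi(U),\pi(U^c))}\le1 .$$

Norms and inner products of functions are those of $L^2(\pi)$. For a stochastic matrix $W$ with $\pi W=\pi$, and for $Z\subseteq S$, set
$$\mathcal E_W(f)=\langle f,f-Wf\rangle=\tfrac12\sum_{x,y}\pi_xW_{xy}(f_x-f_y)^2,\qquad V_Z(f)=\min_a\sum_{x\in Z}\pi_x(f_x-a)^2 .$$
Let $p_t=p_0P_1\cdots P_t$. Since $\min\pi\ge g^{-n}/|S|$, for MH matrices we have
$$\|p_t-\pi\|_1\le\|P_t\cdots P_1f_0\|,\quad\text{where } f_0=p_0/\pi-1\ \text{ and }\ \|f_0\|\le|S|^C.\tag{2}$$
We say that $P_1,\ldots,P_t$ *mix* if $\|p_t-\pi\|_1\le\frac12$ for every $p_0$. By Cheeger's inequality (see, e.g., [12]), the lazy Metropolis chain mixes in $C\Phi^{-2}\ln|S|$ steps. The general lower bound has no square.

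THEOREM 1.3 (well known; cf. [3], [12]). *If local matrices $P_1,\ldots,P_t$ preserve $\pi$ and mix, then $t\ge1/(4D\Phi)$.*

*Proof.* Let $U$ attain $\Phi$, with $\pi(U)\le\frac12$. Stationarity gives $\pi_x(P_k)_{xy}\le\min(\pi_x,\pi_y)$. So the stationary chain is in $U$ at time $0$ and in $U^c$ at time $t$ with probability at most $tD\Phi\pi(U)$. Mixing makes this probability at least $\pi(U)/4$. $\square$

For projections, an inequality of the next kind is known as the quantum union bound [8].

THEOREM 1.4. *Let $A_1,\ldots,A_s$ be self-adjoint operators on a Euclidean space, with spectra in $[-1+2\delta,1]$, $\delta>0$. Set $f_k=A_k\cdots A_1f$, $f_0=f$, and $\mathcal E_k(u)=\langle u,u-A_ku\rangle$. Then*

(i) $2\delta\sum_{k}\mathcal E_k(f_{k-1})\le\|f\|^2-\|f_s\|^2$;

(ii) $\langle f,f-f_s\rangle\le\delta^{-1}\sum_k\mathcal E_k(f)$.

*Proof.* (i) Use $I-A_k^2\ge2\delta(I-A_k)$ and sum.

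(ii) Let $a=\langle f,f-f_s\rangle=\sum_k\langle f,(I-A_k)f_{k-1}\rangle$. We have $\|f\|^2-\|f_s\|^2\le2a$. The Cauchy–Schwarz inequality and (i) give $a^2\le(a/\delta)\sum_k\mathcal E_k(f)$. $\square$

Let $W_s(A,A')=AA'AA'\cdots$, with $s$ factors. The next result turns displacement by an alternating chain into contraction by a slightly damped one.

THEOREM 1.5. *Let $A,A',R$ be MH matrices, $L\ge1$ an integer, $\rho=1/(4L)$, and*
$$P_1=(1-2\rho)A+\rho R+\rho I,\qquad P_2=(1-2\rho)A'+\rho R+\rho I .$$
*Then, for every $f$,*
$$\mathcal E_R(f)+\max_{s\le L}\mathcal E_{W_s(A,A')}(f)\le C\big(\|f\|^2-\|(P_2P_1)^Lf\|^2\big).$$

*Proof.* Denote the last bracket by $\lambda$. Extend $P_1,P_2$ periodically, let $(\xi_s)$ be the corresponding stationary chain, and set $f_k=P_k\cdots P_1f$. Let $\ell(a,b)$ be the $L^2$ distance between $f(\xi_a)$ and $f(\xi_b)$. It is invariant under shifts of time by $2$.

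The product $P_1\cdots P_{2k+1}$ is a palindrome, so
$$\tfrac12\ell(0,2k+1)^2=\|f\|^2-\|f_k\|^2+\mathcal E_{P_{k+1}}(f_k).$$
Theorem 1.4(i), with $\delta=\rho$, gives $\sum_{k<2L}\ell(0,2k+1)^2\le8L\lambda$.

If $j\le L\le k<2L$, then $\ell(0,2j)\le\ell(0,2k+1)+\ell(0,2(k-j)+1)$. Squaring and averaging over $k$ gives $\ell(0,2j)^2\le32\lambda$. Also, some odd $s'<2L$ has $\ell(0,s')^2\le8\lambda$. For odd $s$ we have $\ell(s,s')=\ell(0,|s-s'|)$, because $(P_2P_1)^j$ is the adjoint of $(P_1P_2)^j$. Hence
$$\ell(0,s)\le9\sqrt\lambda\quad\text{for all } s\le2L.$$

For $s\le L$ we have $P_1\cdots P_s\ge\frac12W_s(A,A')$ entrywise. Therefore $\mathcal E_{W_s(A,A')}(f)\le C\lambda$.

Let $W^{(k)}$ be $W_L(A,A')$ with its $k$th factor replaced by $R$. Entrywise, $P_1\cdots P_L\ge\frac1{8L}\sum_kW^{(k)}$, so $\mathcal E_{W^{(k)}}(f)\le C\lambda$ for some $k$. Consider the stationary chain driven by the factors of this $W^{(k)}$. Its segments $[0,k-1]$ and $[k,L]$ have the same laws as for the chain alternating $A,A'$. So the increments of $f$ over $[0,k-1]$, $[k,L]$, and $[0,L]$ all have $L^2$ norm at most $C\sqrt\lambda$. The triangle inequality gives $\mathcal E_R(f)\le C\lambda$. $\square$

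The last tool is the random projection step of the cut-matching game of Khandekar, Rao, and Vazirani [11].

THEOREM 1.6. *Let $u_1,u_2,\ldots$ be finitely many functions on a set of $N\ge2$ points with positive weights. They have a linear combination $f$ such that $\|f\|^2\ge\frac12\sum_i\|u_i\|^2$ and*
$$\mathcal E(f)\le12\ln N\sum_i\mathcal E(u_i)$$
*for every form $\mathcal E(u)=\sum a_{xy}(u_x-u_y)^2$ with $a_{xy}\ge0$.*

*Proof.* Take independent standard normal coefficients. Since $E\|f\|^4\le3(E\|f\|^2)^2$, the first property has probability at least $1/12$ by the Paley–Zygmund inequality. The probability that $(f_x-f_y)^2>12\ln N\sum_i(u_i(x)-u_i(y))^2$ for some pair $x,y$ is at most $N^{-4}<1/12$. $\square$

## 2. FAST HYBRID METROPOLIS-HASTINGS CHAINS

The known general way to replace $\Phi^{-2}$ by $\Phi^{-1}$ is to enlarge the state space. Diaconis, Holmes, and Neal [4] attached a direction to the state of a walk on a path. Chen, Lovász, and Pak [3] reached the conductance bound for arbitrary reversible chains, up to a logarithmic factor, by attaching whole routes (see also [10] for smaller lifts and [2] for a comparison of models).

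Our chains have neither extra states nor nonreversible steps. The role of the direction is played by the parity of the state multiplied by the parity of the time. On a bipartite graph this sign changes only when the chain stays put. The main task is therefore to find a well-connected set of states on which the holding probability is $O(\Phi)$, although $\Phi$ may be exponentially small.

First we write $S$ as a product $Y\times X$ of graphs. Let $1\le d\le n/2$.

For $S=\{0,\ldots,h\}^n$, take $Y=\{0,\ldots,h\}^d$ and $X=\{0,\ldots,h\}^{n-d}$. Their edges change one coordinate by $\pm1$. Set $\chi_z=(-1)^{\sum_iz_i}$.

For $S=\mathbb S_n$, take the cube $Y=\{0,1\}^d$ and the induced subgraph
$$X=\{x\in\mathbb S_n\mid x(2i-1)<x(2i),\ \forall i\in\langle d\rangle\}.$$
Identify $(y,x)$ with $x\circ\prod_i(2i-1,2i)^{y_i}$, and let $\chi$ be the sign.

An edge of $X$ with $y$ fixed is called *horizontal*, and an edge of $Y$ with $x$ fixed is called *vertical*. In both spaces these are edges of $S$, and they change $\chi$. For $y\in Y$ and $U\subseteq X$ set
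$$w_y(x)=\pi_{(y,x)},\qquad \operatorname{cap}_y(U)=D^{-1}\sum_{xx'\in\partial U}\min(w_y(x),w_y(x')).$$

THEOREM 2.1. *The following hold, with constants independent of $d$.*

(i) *For all $U\subseteq X$, we have $|\partial U|\ge c\min(|U|,|U^c|)$ and $\operatorname{cap}_y(U)\ge c^d\,\Phi\min(w_y(U),w_y(U^c))$.*

(ii) *If $d\le n/4$ and $n$ is large, then $X$ has a spanning tree of maximum degree at most $3$.*

(iii) *There is $c_1=c_1(g,h)>0$ such that, if $d\le n/4$, $n$ is large, and $1\le|U|\le n^3$, then $\operatorname{cap}_y(U)\ge c_1\max_Uw_y$.*

*Proof.* (i) To each edge of $S$ we assign a path in $X$ joining the projections of its ends. The paths will have length at most $C$, and each edge of $X$ will be used at most $C|Y|$ times. In the product space, change the coordinate by unit steps.

In $\mathbb S_n$, call the pairs $\{2i-1,2i\}$, $i\le d$, and the remaining single positions *slots*. Let $J$ be a union of slots. The elements of $X$ with given values outside $J$ form a connected subgraph. Indeed, if the values on $J$ are not increasing, then two of them which are consecutive in size are inverted. These lie in different slots, and exchanging them keeps us in $X$ and removes one inversion within $J$.

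An edge of $S$ whose ends have distinct projections involves two slots. Take for $J$ their union, and choose a simple path in the above subgraph, which has at most $24$ vertices. Each edge of this path exchanges positions in different slots, so it determines $J$. This gives the bound $C|Y|$.

Now apply the assignment to the edges leaving $Y\times U$. The second Laplacian eigenvalue of $S$ is $h+1$ in the first case and $n$ in the second [5]. So there are at least $|Y|\min(|U|,|U^c|)$ such edges, which proves the first inequality. The second follows from Definition 1.2, because $|Y|\le(h+1)^d$ and $\pi$ varies by a factor at most $g^{d+C}$ over the states lying above one path.

(ii) A grid has a Hamiltonian path. In $\mathbb S_n$, the graph $X$ is connected by the argument in (i). Divide it into classes according to the first $2d$ values. Each class is a copy of $\mathbb S_{n-2d}$ and has a Hamiltonian path (the Steinhaus–Johnson–Trotter order). Adjacent classes are joined by a perfect matching, namely left multiplication by a transposition, and each class is adjacent to at most $D$ others. Since $(n-2d)!>2D$, we can greedily realize a spanning tree of the classes by pairwise disjoint edges. Add these edges to the Hamiltonian paths.

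(iii) From $x\in U$, make four random moves in $X$. In the grid, change four distinct coordinates, each by $+1$ (by $-1$ if its value is $h$). In $\mathbb S_n$, apply four disjoint transpositions of positions beyond $2d$. The endpoint is uniform on at least $2n^3$ vertices, so the path leaves $U$ with probability at least $\frac12$. Each edge is used with probability at most $C/D$. Hence at least $cD$ edges of $\partial U$ lie within distance $4$ of $x$. Now use (1). $\square$

We shall use Gale's theorem [7]. Suppose a graph has edge capacities, and a function $q$ on its vertices is such that $|q(U)|$ is at most the capacity of $\partial U$, for every vertex set $U$. Then there is a flow $F_{xy}=-F_{yx}$, bounded by the capacities, with divergence $\sum_yF_{xy}=q_x$.

On horizontal edges, $\chi_zF_{zz'}$ is symmetric in $z,z'$. Thus
$$\text{adding }\chi_zF_{zz'}\text{ to the edge weights adds }\chi_zq_z\text{ to their sum at }z.\tag{3}$$

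The next result selects states of a cube whose whole mass can be assigned to edges.

THEOREM 2.2. *For every $\eta>0$ there are $j$ and $d_0$, depending only on $g,\eta$, with the following property. Let $B$ and $B'$ be the sets of points of $\{0,1\}^{d_0}$ with $j$ and $j+1$ ones, respectively. Let $w>0$ satisfy* (1) *on this cube, and let $\frac12w_b\le\beta_b\le w_b$ for $b\in B$. Then there are $B''\subseteq B'$ and weights $a_{by}\ge0$ on the edges between $B$ and $B''$ such that*
$$\sum_ba_{by}=w_y,\ \ \forall y\in B'',\qquad\Big|\sum_{y\in B''}a_{by}-\beta_b\Big|\le\eta w_b,\ \ \forall b\in B.$$

*Proof.* Let $k=\lceil g(j+1)\rceil$ and $d_0=j+k$. For $y\in B'$, let $\Sigma_y$ be the sum of $\beta_b$ over its $j+1$ neighbours in $B$. Then
$$(j+1)w_y/(2g)\le\Sigma_y\le kw_y.$$
Set $a_{by}=w_y\beta_b/\Sigma_y$, which is at most $2gw_b/(j+1)$. Put each $y$ in $B''$ independently with probability $\Sigma_y/(kw_y)$. The first requirement always holds.

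The sum in the second requirement has $k$ independent terms and mean $\beta_b$. By Hoeffding's inequality, the requirement fails at $b$ with probability at most $p=2\exp(-\eta^2(j+1)^2/(2g^2k))$. This event shares variables with at most $kj$ others. For large $j$ we have $ep(kj+1)\le1$, so by the Lovász local lemma (see [1]) all failures can be avoided. $\square$

Fix $\eta=\min(1/(28g),c_1/32)$, the corresponding $j,d_0$, and a point $b_0\in B$. For $d\ge d_0$, a *slab* is a set $Z=Y'\times X$, where $Y'=\{0,1\}^{d_0}\times\{v\}\subseteq Y$ for a fixed $v$. We identify $Y'$ with $\{0,1\}^{d_0}$. The *core* of the slab is $O=\{b_0\}\times X$. Define $\varphi$ by
$$16\varphi=\min_{\emptyset\neq U\subsetneq X}\frac{\operatorname{cap}_{b_0}(U)}{\min(w_{b_0}(U),w_{b_0}(U^c))}.$$
Then $c^d\Phi\le\varphi\le1/16$, the first inequality by Theorem 2.1(i).

THEOREM 2.3. *Let $d_0\le d\le n/4$, let $n$ be large, and let $Z$ be a slab. There are a set $S'$, with $O\subseteq S'\subseteq Z$, and an MH matrix using only horizontal and vertical edges inside $S'$, such that*

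(i) *its holding probability $r$ satisfies $r\le3\varphi$ on $S'$ and $r\ge\varphi$ on $O$;*

(ii) *every horizontal edge $zz'$ of $O$ has weight at least $\min(\pi_z,\pi_{z'})/(16D)$.*

*Proof.* Give every horizontal edge $zz'$ of $B\times X$ the *base weight* $\min(\pi_z,\pi_{z'})/(8D)$. Root the tree of Theorem 2.1(ii) at a point $x_*$ minimizing $w_{b_0}$.

*Step* 1. We round from the leaves towards the root and pass each error to the parent, as in error diffusion [6]. On treating $x$ we shall define numbers $t_b(x)\in[0,2\eta w_b(x)]$, $b\in B$. Suppose the children of $x$ have been treated. Set
$$\beta_b=(1-2\varphi-\eta)w_b(x)-(\text{sum of base weights at }(b,x))-\sum_{x'\text{ child of }x}t_b(x').$$
Then $w_b(x)\ge\beta_b\ge(\frac34-7\eta g)w_b(x)\ge\frac12w_b(x)$.

Apply Theorem 2.2 in $Y'\times\{x\}$. Put $(B\cup B'')\times\{x\}$ in $S'$, use the $a_{by}$ as vertical weights, and set
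$$t_b(x)=\eta w_b(x)+\beta_b-\sum_{y\in B''}a_{by}\in[0,2\eta w_b(x)].$$
If $x\ne x_*$, add $t_b(x)$ to the weight of the horizontal edge from $(b,x)$ towards the parent of $x$.

When all vertices have been treated, the selected states of $B'\times X$ have holding probability $0$. The states of $B\times X$ have holding probability $2\varphi$, except that $(b,x_*)$ has an additional unused mass $t_b=t_b(x_*)$.

*Step* 2. We spread $t_b$ over $\{b\}\times X$. Set $\theta_b=t_b/w_b(X)$ and
$$\omega=w_{b_0}(x_*)/w_{b_0}(X)\le1/|X|\le2^{-n/2}.$$
The functions $w_b$ and $w_{b_0}$ agree within a factor $g^{d_0}$. Hence $w_b(x_*)\le C\min w_b$ and $\theta_b\le C\omega$. By Theorem 2.1(i),
$$\operatorname{cap}_b(U)\ge cn\min w_b\quad\text{if }|U|,|U^c|>n^3.\tag{4}$$
Together with Theorem 2.1(iii), this gives $16\varphi\ge\min(c_1n^{-3},cn\omega)=cn\omega$. Thus $\theta_b\le\varphi$ for large $n$.

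Let $q=t_b1_{\{x_*\}}-\theta_bw_b$. Then $q(X)=0$, and for $x_*\in U\subsetneq X$ we have $0\le q(U)=\theta_bw_b(U^c)\le t_b$. We claim that $q(U)\le\operatorname{cap}_b(U)/16$. There are three cases.

- If $|U|\le n^3$, then $\operatorname{cap}_b(U)\ge c_1w_b(x_*)\ge16t_b$, by the choice of $\eta$.
- If $|U^c|\le n^3$, then $\operatorname{cap}_b(U)\ge c_1n^{-3}w_b(U^c)\ge16\theta_bw_b(U^c)$ for large $n$.
- Otherwise, (4) gives $\operatorname{cap}_b(U)\ge16t_b$ for large $n$.

By Gale's theorem, $\chi_{(b,x_*)}q$ is the divergence of a flow on $\{b\}\times X$ bounded by half of the base weights. Add this flow as in (3). The additional mass at the root disappears, and the holding probabilities on $\{b\}\times X$ become $2\varphi\pm\theta_b$. At least half of each base weight remains. Doing this for every $b\in B$ proves (i) and (ii). $\square$

THEOREM 2.4. *Under the assumptions of Theorem* 2.3*, for every function $f$ there are MH matrices $A,A'$, using only edges inside $Z$, and an integer $s\le C^d/\Phi$, such that*
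$$\mathcal E_{W_s(A,A')}(f)\ge c\,V_Z(f).$$

*Proof.* Subtract a constant so that $0$ is a $\pi$-median of $f$ on $O$. Set $V=\sum_O\pi_zf_z^2$ and $M=\sum_Z\pi_zf_z^2\ge V_Z(f)$.

Let $R_Z$ be the Metropolis matrix which proposes each vertical edge of $Z$ with probability $1/d_0$. Joining each $(y,x)$ to $(b_0,x)$ by a vertical path gives $M\le C_1(V+\mathcal E_{R_Z}(f))$, where $C_1=C_1(g,h)$. If $\mathcal E_{R_Z}(f)\ge V$, take $A=A'=R_Z$ and $s=1$. So we may assume that $V>0$ and $M\le2C_1V$.

Since $0$ is a median, there is $\sigma:O\to[-1,1]$ with $\sigma f=|f|$ and $\sum_O\pi_z\sigma_z=0$. Put $\sigma=0$ outside $O$. The sum of $\pi\sigma$ over a subset of $O$ is bounded in absolute value by the mass of that subset, and also by the mass of its complement in $O$. By the definition of $\varphi$ and Gale's theorem, there is a flow $F$ on $O$ with divergence $\varphi\pi\sigma$ and $|F_{zz'}|\le\min(\pi_z,\pi_{z'})/(16D)$.

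Define $A$ by adding $\chi_zF_{zz'}$ to the weights of Theorem 2.3, and $A'$ by subtracting it. By that theorem and (3), both are MH matrices. On $S'$ their holding probabilities are $r-\varphi\chi\sigma$ and $r+\varphi\chi\sigma$, respectively.

Let $(\xi_s)$ be the stationary chain alternating $A,A'$. It never enters or leaves $S'$. The sign $v_s=(-1)^s\chi(\xi_s)$ changes exactly when the chain holds. Hence, on $\{\xi_0\in S'\}$,
$$E(v_{s+1}-v_s\mid\xi_0,\ldots,\xi_s)=2\varphi\sigma(\xi_s)-2(-1)^s(r\chi)(\xi_s).\tag{5}$$

Let $H=f|f|1_{S'}$, let $T$ be the least even integer with $T\varphi\ge4C_1$, and let
$$\gamma=\max_{s\le T}E|H(\xi_s)-H(\xi_0)|.$$
Multiply (5) by $H(\xi_0)$, take expectations, and sum over $s<T$. The left side is at most $2M$.

On the right side, replacing $H(\xi_0)$ by $H(\xi_s)$ changes each term by at most $8\varphi\gamma$. After the replacement, the terms containing $r$ cancel in pairs, by stationarity. Each remaining term equals $2\varphi V$. So
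$$2M\ge2T\varphi(V-4\gamma).$$
Since $T\varphi\ge2M/V$, this gives $\gamma\ge V/8$.

Finally, $\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$. For the $s$ attaining $\gamma$, the Cauchy–Schwarz inequality gives $\gamma^2\le8M\,\mathcal E_{W_s(A,A')}(f)$. Thus $\mathcal E_{W_s(A,A')}(f)\ge V^2/(512M)\ge cM$, and $s\le T\le C^d/\Phi$. $\square$

We first treat different functions at different times. The option of deleting a state is needed in Section 3.

THEOREM 2.5. *Assume* (1). *Let $S^\circ$ be $S$, or $S$ with one state deleted, and let $0<\varepsilon<1$. There are*
$$t\le C\,\Phi^{-1}\ln|S|\,\ln(|S|/\varepsilon)$$
*MH matrices, using only edges inside $S^\circ$, such that $\|P_t\cdots P_1f\|\le\varepsilon\|f\|$ for every mean-zero $f$ supported on $S^\circ$. For $S^\circ=S$, the same bound on $t$, with another $C$, suffices for $\|p_t-\pi\|_1\le\varepsilon$ for all $p_0$.*

*Proof.* The graph $S^\circ$ is connected, since a finite vertex-transitive graph has no cut vertex. For bounded $n$, the lazy Metropolis matrix on $S^\circ$ suffices.

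For large $n$, take $d=d_0+1$ and a slab $Z\subseteq S^\circ$. Let $R$ be the Metropolis matrix which proposes each vertical edge inside $S^\circ$ with probability $1/(2d)$. The grid $Y$ stays connected when a point is deleted, so vertical paths give
$$V_{S^\circ}(f)\le C\big(V_Z(f)+\mathcal E_R(f)\big).$$

Let $(u_i)$ be mean-zero functions supported on $S^\circ$. Choose $f$ by Theorem 1.6, and then $A,A',s$ by Theorem 2.4. We obtain
$$\sum_i\big(\mathcal E_R(u_i)+\mathcal E_{W_s(A,A')}(u_i)\big)\ge\frac c{\ln|S|}\sum_i\|u_i\|^2.$$
By Theorem 1.5, some product of at most $C/\Phi$ MH matrices multiplies $\sum_i\|u_i\|^2$ by at most $1-c/\ln|S|$.

Start with an orthonormal basis of the mean-zero functions on $S^\circ$ and repeat this with their images. After $C\ln|S|\ln(|S|/\varepsilon)$ rounds the sum is at most $\varepsilon^2$, and it bounds the squared operator norm. The last assertion follows from (2). $\square$

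Treating different functions in different slabs reduces the period to two. This gives the main result of the article.

THEOREM 2.6. *Let $S$ be $\mathbb S_n$ or $\{0,\ldots,h\}^n$, $n\ge2$, and let $\pi$ satisfy* (1). *There are two MH matrices $P_1,P_2$ such that, for all $p_0$ and all $0<\varepsilon<1$,*
$$\|p_0(P_1P_2)^u-\pi\|_1\le\varepsilon\quad\text{whenever}\quad u\ge\frac{n^{C}}{\Phi}\ln\frac2\varepsilon ,$$
*where $C=C(g,h)$.*

*Proof.* For bounded $n$, use the lazy Metropolis matrix twice. For large $n$ set
$$q=\lceil2g^4\rceil,\quad k=\lceil3\log_2n\rceil,\quad m=q^k,\quad\kappa=g^{2k},\quad d=d_0+qk.$$
Then $d\le C\ln n$ and $\kappa^2n^3\le m\le n^C$.

There are $m$ vectors in $\{0,1\}^{qk}$ with exactly one $1$ in each of $k$ consecutive groups of $q$ coordinates. They define disjoint slabs $Z_i=Y_i'\times X$, $i\in\langle m\rangle$. Any two of the vectors differ in at most $2k$ places. So the measures $\mu_i(x)=\pi(Y_i'\times\{x\})$ on $X$ agree with $\mu=\mu_1$ within a factor $\kappa$.

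We first work in $L^2(\mu)$, regarding functions on $X$ as functions on $S$ which do not depend on $y$. Let $(u_a)$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$. For $i=1,\ldots,m$ in turn, do the following.

Choose $f$ from the current $u_a$ by Theorem 1.6. Choose $A_i,A_i',s_i$ for this $f$ and the slab $Z_i$ by Theorem 2.4, and write $\mathcal E_i=\mathcal E_{W_{s_i}(A_i,A_i')}$. Every function $u$ on $X$ satisfies $\mathcal E_i(u)\le2\kappa\|u\|_\mu^2$. Hence $\mathcal E_i/(2\kappa)$ is the form of an operator $\Lambda_i$ on $L^2(\mu)$ with $0\le\Lambda_i\le I$ and $\Lambda_i1=0$. Replace each $u_a$ by $(I-\Lambda_i)u_a$.

We have $\mathcal E_i(f)\ge(c/\kappa)\|f\|_\mu^2$ and $(I-\Lambda_i)^2\le I-\Lambda_i$. So each round multiplies $\sum_a\|u_a\|_\mu^2$ by at most $1-c/(\kappa^2\ln|S|)$. Since $m\ge\kappa^2n^3$ and $\ln|S|\le Cn\ln n$, the final sum is at most $\frac14$. Thus $(I-\Lambda_m)\cdots(I-\Lambda_1)$ has norm at most $\frac12$ on mean-zero functions. Theorem 1.4(ii), with $\delta=\frac12$, now gives
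$$V_{Z_1}(u)\le2\sum_i\mathcal E_i(u)\quad\text{for every function }u\text{ on }X.\tag{6}$$

Next let $f$ be any function on $S$. Set $\bar f(y,x)=f(y_0,x)$ for a fixed $y_0$. Let $R$ be the Metropolis matrix which proposes each vertical edge with probability $1/(2d)$. Vertical paths and (1) give
$$\|f-\bar f\|^2\le C^d\mathcal E_R(f),\qquad V_S(\bar f)\le C^dV_{Z_1}(\bar f).$$
Also $\mathcal E_i(\bar f)\le2\mathcal E_i(f)+4\|f-\bar f\|^2$. Combining these inequalities with (6), we get
$$V_S(f)\le n^C\big(\mathcal E_R(f)+\max_i\mathcal E_i(f)\big).$$

Let $A$ act as $A_i$ on each $Z_i$ and as the identity elsewhere, and define $A'$ likewise. The slabs are disjoint, so $\mathcal E_i\le\mathcal E_{W_{s_i}(A,A')}$. Define $P_1,P_2$ as in Theorem 1.5, with an integer $L\le n^C/\Phi$ exceeding every $s_i$. For mean-zero $f$ that theorem yields
$$\|(P_2P_1)^Lf\|^2\le(1-n^{-C})\|f\|^2.$$
Iterating this inequality and using (2) completes the proof. $\square$

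By Theorem 1.3, no sequence of local $\pi$-preserving matrices, reversible or not, mixes faster than this pair by more than a factor $n^C$.

## 3. FINITE CONVERGENCE TIME

The $G$ method of [14] recognizes products of stochastic matrices with identical rows. Such products are also studied in finite-time consensus (see [9]). Olesker-Taylor and Zanetti [13] reach any target exactly in a number of steps equal to twice the diameter, with matrices which need not preserve the target. Here every factor is an MH matrix.

For $l\in\langle n+1\rangle$, let $\Delta_l$ be the partition of $S$ according to the first $l-1$ coordinates (for a permutation, its first $l-1$ values). Each block $K$ is a graph of the same kind as $S$, and $\pi(\cdot\mid K)$ satisfies (1). Let $\Phi_*$ be the least conductance of these conditional distributions, over all blocks with $|K|\ge2$. The blocks of $\Delta_{l+1}$ inside $K\in\Delta_l$ are the *children* of $K$.

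As in [14], a stochastic matrix belongs to $G_{\Delta_l,\Delta_{l+1}}$ if the probability of moving from $x$ into any given block of $\Delta_{l+1}$ depends only on the block of $\Delta_l$ containing $x$.

*Definition* 3.1. A *$G$-product* is a product $\Gamma_1\cdots\Gamma_n$ in which each $\Gamma_l\in G_{\Delta_l,\Delta_{l+1}}$ is a product of MH matrices having no transitions between different blocks of $\Delta_l$. Its *length* is the total number of MH factors.

Since $\Gamma_l$ preserves $\pi$, membership in $G_{\Delta_l,\Delta_{l+1}}$ here means that
$$\Gamma_l1_U=\frac{\pi(U)}{\pi(K)}1_K\quad\text{for every }K\in\Delta_l\text{ and every child }U\text{ of }K.\tag{7}$$
Multiplying these identities shows that the rows of $\Gamma_l\cdots\Gamma_n$ indexed by $K\in\Delta_l$ equal $\pi(\cdot\mid K)$ (cf. [14, Theorem 1.6]). In particular, a $G$-product sends every initial distribution exactly to $\pi$.

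THEOREM 3.2. *Under* (1)*, $G$-products exist, and the least length $t_*$ of a $G$-product satisfies*
$$\frac1{4D\,\Phi_*}\le t_*\le\frac{C\,n^3(\ln|S|)^2}{\Phi_*}.$$

*Proof.* For the lower bound, apply Theorem 1.3 to $\Gamma_l\cdots\Gamma_n$ on a block of $\Delta_l$ attaining $\Phi_*$.

For the upper bound we first prove a claim. *If $f$ has mean zero on a block $K$, then at most $\tau=C(\ln|S|)^2/\Phi_*$ MH matrices acting inside $K$ transform $f$ into a function with mean zero on each child of $K$.*

We may assume that $f\ne0$ on $K$. Normalize so that $\pi(K)=1$ and $\max_K|f|=1$. Let $z$ be a lightest state of $K$. We keep writing $f$ for the transformed function.

*Step* 1. Follow a path of length at most $n$ in $K$ from a maximizer of $|f|$ to $z$. At an edge $xy$ of the path, consider the MH matrix which gives this edge the weight $\min(\pi_x,\pi_y)$ and all other edges the weight $0$. It replaces $f_y$ by $(1-a)f_y+af_x$, where $1/g\le a\le1$. By either applying or omitting it, we obtain $|f_y|\ge|f_x|/(2g)$, with $f_x$ the value before the step. At the end $|f_z|\ge(2g)^{-n}$. By symmetry, suppose that $f_z>0$.

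*Step* 2. The mean of $f$ on $K-\{z\}$ is at most $-\pi_z(2g)^{-n}$. Apply Theorem 2.5 to $K$ with $z$ deleted and $\varepsilon=\pi_z^{3/2}(2g)^{-n}$. Afterwards, each value on $K-\{z\}$ is within $\varepsilon\pi_z^{-1/2}$ of that mean. Hence $f\le0$ on $K-\{z\}$, while $f_z$ is unchanged.

*Step* 3. In every child $U$ not containing $z$, the state $z$ has a neighbour $z_U$. Give the edge $zz_U$ the weight
$$m_U=\frac{-\sum_{x\in U}\pi_xf_x}{f_z-f_{z_U}}\ge0,$$
and give all other edges the weight $0$. The total negative mass of $f$ is $\pi_zf_z$, so $\sum_Um_U\le\pi_z$. As $z$ is lightest, these weights define an MH matrix. It makes the mean on each such $U$ zero. The total mean is preserved, so the mean on the remaining child is zero too. This proves the claim.

Apply the claim again in all children simultaneously, and continue down to the singletons. Any given mean-zero function on $K$ is thus annihilated by a product of at most $n\tau$ matrices.

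The mean-zero functions on $K$ which are constant on each child form a space of dimension at most $hn$. Annihilate its first basis vector, then the image of the second, and so on. This annihilates the whole space with at most $hn^2\tau$ matrices. Doing this simultaneously in all $K\in\Delta_l$ gives a product $\Gamma_l$ satisfying (7). Summing over $l$ completes the proof. $\square$

In particular, under (1), the $G$ method gives exact convergence in polynomially many local steps along these partitions if and only if $1/\Phi_*$ is polynomially bounded.

## 4. SPECIAL CASES

Condition (1) holds for both models treated in [14], at every fixed value of the parameter. For the Mallows model with the Cayley metric we can take $g=1/\theta$, and for the Ising model on a grid $g=e^{4|\beta|}$. It also holds for Ising and Potts models with bounded couplings and fields on graphs of bounded degree.

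The targets below show that the gain over homogeneous chains can be a full square root. They also show that a restriction like (1) is necessary.

THEOREM 4.1. *Let $g=400h$ and let $n$ be large. On either state space there is a $\pi$ satisfying* (1)*, with $\Phi\le e^{-cn}$, such that the following hold whenever MH matrices $P_1,\ldots,P_t$ mix.*

(i) *If $P_1=\cdots=P_t$, then $t\ge n^{-C}\Phi^{-2}$.*

(ii) *If all their diagonal entries are at least $\delta>0$, then $t\ge\delta\,n^{-C}\Phi^{-2}$.*

*Moreover, on $\{0,1\}^n$ there is a target $\pi'$, with neighbour ratios $O(n)$ and conductance $\Phi'\le e^{-cn}$, for which*

(iii) *every sequence of MH matrices that mixes has length at least $n^{-C}\Phi'^{-2}$.*

*Proof.* Define $y:S\to\{0,1\}^k$ as follows. In the product space, $k=n$ and $y_j(x)=\min(x_j,1)$. In $\mathbb S_n$, $k=\lfloor n/2\rfloor$ and $y$ is the $Y$-coordinate for $d=k$. A move changes at most two bits of $y$.

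Let $M=\lfloor e^{c_2k}\rfloor$, with $c_2>0$ small. There are $z_1,\ldots,z_M\in\{0,1\}^k$ such that consecutive points differ in at most one bit, while $z_i,z_j$ differ in at least $k/5$ bits whenever $|i-j|\ge k$. Indeed, run the walk which resamples a random bit at each step. Except with probability $e^{-ck}$, any given $k$ or more steps resample at least $k/2$ bits, and at least $k/5$ of these end up changed. Now take a union bound over $i,j$.

Define $\mu_i$ on $S$ by flipping each bit of $z_i$ independently with probability $1/21$ and then choosing a uniform preimage under $y$. Set $\pi=M^{-1}\sum_i\mu_i$. Each $\mu_i$, and hence $\pi$, satisfies (1). Consecutive $\mu_i$ agree within a factor $20$.

*The conductance.* Each $\mu_i$ is a product measure; in $\mathbb S_n$ its last factor is uniform on $X$. Tensorization of variance, together with the first inequality of Theorem 2.1(i), gives
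$$\mu_i(U)\mu_i(U^c)\le C\sum_{xx'\in\partial U}\min(\mu_i(x),\mu_i(x')).$$
A minimum of sums is at least the sum of the minima. Hence
$$\sum_{xx'\in\partial U}\min(\pi_x,\pi_{x'})\ge\frac cM\sum_i\mu_i(U)\mu_i(U^c).$$
If all $\mu_i(U)$ lie on the same side of $\frac12$, the right side is at least $c\min(\pi(U),\pi(U^c))$. Otherwise some $\mu_i(U)$ lies in $[\frac1{40},\frac12]$, and the right side is at least $c/M$. Thus $\Phi\ge n^{-C}/M$.

*A slow function.* Let $f(x)$ be the index of a point $z_i$ nearest to $y(x)$. Call $x$ *good* if $y(x)$ is within distance $k/12$ of some $z_i$. Under $\mu_i$, the distance from $z_i$ exceeds $k/12$ with probability at most $M^{-2}$, if $c_2$ is small. When it does not, $|f-i|<k$. Therefore $V_S(f)\ge cM^2$.

Good neighbours $x,x'$ satisfy $|f_x-f_{x'}|<k$, because $k/6+2<k/5$. So $\mathcal E_P(f)\le k^2$ for every MH matrix $P$. After centring $f$, we have
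$$\mathcal E_P(f)\le n^CM^{-2}\|f\|^2\quad\text{for every MH matrix }P.\tag{8}$$
By Cheeger's inequality, $\Phi\le n^C/M\le e^{-cn}$.

(i)–(ii) Let $W=P_1\cdots P_t$, and let $\Pi$ have all rows equal to $\pi$. The operator $W^3-\Pi=(W-\Pi)^3$ has norm at most $\frac18$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $\frac12$. Hence $\langle f,f-W^3f\rangle\ge\frac12\|f\|^2$.

In case (i), the left side is at most $3t\,\mathcal E_{P_1}(f)$, since $1-\lambda^s\le s(1-\lambda)$ on $[-1,1]$. In case (ii), it is at most $3t\delta^{-1}\max_l\mathcal E_{P_l}(f)$, by Theorem 1.4(ii). Both assertions follow from (8) and $M\ge n^{-C}/\Phi$.

(iii) Multiply $\pi$ by $2ng$ on the odd states and normalize to get $\pi'$. This changes the conductance and the preceding estimates by polynomial factors only.

The neighbours of an odd state now have, together, at most half of its mass. So every MH matrix $P$ for $\pi'$ holds with probability at least $\frac12$ at odd states. For any function $u$, let
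$$Q=\langle u,u+Pu\rangle=2\sum_x\pi'_xP_{xx}u_x^2+\sum_{\text{edges }xy}\pi'_xP_{xy}(u_x+u_y)^2 .$$
The odd states contribute at most $Q$ to $\|u\|^2$. Using $u_x^2\le2(u_x+u_y)^2+2u_y^2$ on each edge, we see that the even states contribute at most $4Q$. So the spectrum of $P$ lies in $[-\frac45,1]$, and the proof of (ii) applies with $\delta=\frac1{10}$. $\square$

*Remark* 4.2. The transposition chain and the one-coordinate chain of [14, Section 3] have diagonal entries at least $c/n$ under (1). By Theorem 4.1(ii), they too need $n^{-C}\Phi^{-2}$ steps on the above targets, whereas the pair in Theorem 2.6 needs only $n^C\Phi^{-1}$. So varying the matrix is not enough on these targets: some holding probabilities must be exponentially small.

Two questions remain open. Our construction uses the whole table of values of $\pi$, and we do not know for which models comparable matrices can be evaluated in time polynomial in $n$. We also do not know whether the exponent in Theorem 2.6 can be made independent of $g$, as the exponents in Theorems 2.5 and 3.2 are.
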